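# A short proof of convergence for the fully discrete dynamic JKO scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carrillo, Craig, Wang, and Wei compute Wasserstein gradient flows by minimizing a finite difference version of the Benamou–Brenier action, and they show that the discrete minimizers converge as the mesh is refined. We give a short proof of their theorem. Summing the discrete continuity equation in time expresses the density in terms of the momentum. This produces an admissible competitor, and it reduces compactness to the momentum alone. The Cauchy–Schwarz inequality then both bounds the momentum and controls the limiting action. Two appendices, which the proof does not use, show that a proviso on the final time cannot be avoided and that, for gradient flow energies, no smooth minimizer is needed.

## 1 Introduction

Many models of diffusion, drift, and aggregation take the form
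$$
\partial_t\rho=\nabla\cdot\big(\rho\,\nabla(U'(\rho)+V+W*\rho)\big)
$$
and are gradient flows of an energy $\mathcal E$ in the Wasserstein metric $d_{\mathcal W}$. The scheme of Jordan, Kinderlehrer, and Otto (JKO) [7] advances such a flow from $\rho_0$ by a time step $\tau>0$ by minimizing
$$
\mu\mapsto d_{\mathcal W}^2(\rho_0,\mu)+2\tau\mathcal E(\mu).
$$
Carrillo, Craig, Wang, and Wei [4] rewrite the distance using the Benamou–Brenier formula [3], discretize by finite differences, and impose the constraints up to small tolerances. Their main theorem [4, Theorem 3] states that the resulting minimizers converge, along a subsequence, to a minimizer of the continuum problem. The purpose of this note is to simplify its proof.

### 1.1 Summary of approach

We treat the momentum $m$ as the only unknown and recover the density from
$$
\rho(t)=\rho_0-\nabla\cdot\int_0^t m(s)\,ds .
$$
The discrete form of this identity is used twice. Applied to a smooth momentum, it defines a competitor. Tested against a function of $x$ alone, it bounds the mass at every time and shows that the densities converge at every time, the final one included, once the momenta converge.

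Section 2 states the two minimization problems. Section 3.1 lists the hypotheses, and Sections 3.2 and 3.3 contain the proof. The appendices examine the sharpness of the statement.

### 1.2 Comparison with previous work

The closest argument is the original one [4, Section 3]. It extracts three separate weak-* limits: the density in space-time, the final density, and the momentum. It then sums by parts in space and time, and uses the theory of the continuity equation [2, Lemma 8.1.2] to identify the second limit as a time trace of the first. A semicontinuity theorem for convex functionals of measures [1, Example 2.36] gives $\Gamma$-convergence, from which the result is deduced.

Zinsl and Matthes [13] give a $\Gamma$-convergence argument for a one dimensional scheme with a regularized action. Lavenant [8] treats arbitrary measures as data, for discretizations that are staggered in time and have exact constraints. His proof, extended by Li and Zou [9], also requires regularizing curves and then correcting their endpoints. Rates of convergence for other discretizations of optimal transport appear in [6, 11].

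Several ingredients below are borrowed. From [4] we keep the comparison with a discretized smooth minimizer, the idea of defining its density through the discrete equation, and the treatment of the potentials. Recovering densities from momenta is a discrete version of an argument of Dolbeault, Nazaret, and Savaré [5, Lemma 4.5]. Obtaining a velocity field by $L^2$ duality is classical [2, Theorems 5.4.4 and 8.3.1], and the same duality is used in [8].

### 1.3 Contribution

The proof differs from that of [4] in the following ways.

- Only one weak-* limit is extracted, and no time trace has to be identified.
- There is no summation by parts in time and no intermediate $\Gamma$-convergence theorem.
- Cauchy–Schwarz and the Riesz representation theorem replace the semicontinuity theorem for the action.
- The densities are shown to converge at every time.

Optimal transport theory enters only in the last step, which checks that the limit has a density. The proof in [4] does not address this point.

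## 2 Numerical method

### 2.1 Dynamic formulation of JKO scheme

Let $\Omega=\prod_{i=1}^d(a_i,b_i)$, and fix $\rho_0\in\mathcal P_{ac}(\Omega)$, the set of absolutely continuous probability measures. We identify such measures with their densities. Weak-* convergence is taken against continuous functions on $\overline\Omega$ or $\overline\Omega\times[0,1]$.

Let $\overline{\mathcal C}$ be the set of pairs $u=(\rho,m)$ with the following properties. The curve $t\mapsto\rho(t)\in\mathcal P(\overline\Omega)$ is weak-* continuous on $[0,1]$. Writing $\rho$ also for the measure $\rho(t)\,dt$, we have $m=v\rho$ with $v\in L^2(\rho;\mathbb R^d)$. Finally,
$$
\int\varphi\,d\rho(t)=\int_\Omega\varphi\rho_0+\int_{\overline\Omega\times[0,t]}\nabla\varphi\cdot dm
\qquad\text{for all }\varphi\in C^\infty(\overline\Omega),\ t\in[0,1]. \tag{1}
$$
This is the equation $\partial_t\rho+\nabla\cdot m=0$ with initial value $\rho_0$ and no flux through $\partial\Omega$. The action and the cost are
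$$
\mathcal A(u)=\int|v|^2\,d\rho,\qquad \mathcal J(u)=\mathcal A(u)+2\tau\mathcal E(\rho(1)).
$$

Let $\mathcal C\subset\overline{\mathcal C}$ consist of the pairs with $\rho(t)\in\mathcal P_{ac}(\Omega)$ for all $t$. These are the pairs of finite action in the constraint set of [4]; see [2, Section 8.1 and Theorem 8.3.1]. For them, $\mathcal A(u)=\int_0^1\int_\Omega\Phi(\rho,m)$, where $\Phi(\rho,m)=|m|^2/\rho$ if $\rho>0$, $\Phi(0,0)=0$, and $\Phi=+\infty$ otherwise.

**Problem 1** (Dynamic JKO). *Minimize $\mathcal J$ over $\mathcal C$.*

We denote the infimum by $\mathcal J_*$. The link with the JKO step is the following classical result [12, Theorems 1.22 and 5.28, Proposition 5.32], [10, Proposition 1.3].

**(OT)** *Let $\mu\in\mathcal P(\overline\Omega)$. Among the $u\in\overline{\mathcal C}$ with $\rho(1)=\mu$, the action has minimum $d_{\mathcal W}^2(\rho_0,\mu)$. The minimizing curve is unique. It is the Wasserstein geodesic, and $\rho(t)\in\mathcal P_{ac}(\Omega)$ for $t<1$.*

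### 2.2 Fully discrete JKO

Divide each $[a_i,b_i]$ into intervals of length at most $\Delta x$ and choose a point in each closed interval. Taking products gives cells $Q_j$ and nodes $x_j$. A *grid function* is constant on each cell. The *sample* $\hat f$ of a continuous function $f$ is the grid function equal to $f(x_j)$ on $Q_j$. On a boundary cell, the discrete normal $\nu^h$ is a linear combination of the outer normals of the faces of $\Omega$ that the cell touches.

The time levels are $t_k=k\Delta t$ for $0\le k\le N$, with $1-\Delta t\le t_N\le1$. A discrete pair $u^h=(\rho^h,m^h)$ consists of grid functions $\rho^h(t_k)$ and $m^h(t_k)$. For $t\in[0,1]$ we set $u^h(t)=u^h(t_n)$, where $t_n$ is the last level not exceeding $t$.

Given a discrete divergence $\operatorname{div}^h$ and $\theta\in[0,1]$, define for $k<N$
$$
m^h_\theta(t_k)=(1-\theta)m^h(t_k)+\theta m^h(t_{k+1}),\qquad
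r_k=\frac{\rho^h(t_{k+1})-\rho^h(t_k)}{\Delta t}+\operatorname{div}^h m_\theta^h(t_k).
$$
The values $\theta=0,\frac12,1$ give the explicit, Crank–Nicolson, and implicit schemes. The constraint set $\mathcal C^h$ is defined by
$$
\Delta t\sum_{k<N}\|r_k\|_{L^2(\Omega)}^2\le\delta_1^2,\qquad
\Delta t\sum_{k\le N}\|m^h(t_k)\cdot\nu^h\|_{L^2(\partial\Omega)}^2\le\delta_2^2,\qquad
\|\rho^h(0)-\hat\rho_0\|_{L^2(\Omega)}\le\delta_4, \tag{2}
$$
together with the mass constraint
$$
\Delta t\sum_{k\le N}\Big|\int_\Omega\big(\rho^h(t_k)-\hat\rho_0\big)\Big|^2\le\delta_3^2. \tag{3}
$$

**Problem $1^h$** (Discrete dynamic JKO). *Minimize over $\mathcal C^h$ the cost*
$$
\mathcal J^h(u^h)=\mathcal A^h(u^h)+2\tau\mathcal E^h(\rho^h(1)),\qquad
\mathcal A^h(u^h)=\Delta t\sum_{k\le N}\int_\Omega\Phi(u^h(t_k)).
$$

The cost is $+\infty$ unless $\rho^h\ge0$.

## 3 Convergence

Throughout, $h$ is small and $C$ denotes constants independent of $h$.

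### 3.1 Hypotheses

Call $\bar u=(\bar\rho,\bar m)\in\mathcal C$ *regular* if it has finite cost, $\bar\rho\in C^2([0,1];C^1(\overline\Omega))$, $\bar m\in C^1([0,1];C^2(\overline\Omega))$, and $\bar\rho>0$ on $\overline\Omega\times[0,1]$.

**(H1)** The domain is a box as above, and $\Delta x,\Delta t\to0$ as $h\to0$.

**(H2)** The energy $\mathcal E$ is one of the following:

- (a) $\mathcal F(\mu)=\int_\Omega U(\mu)+\int V\,d\mu+\frac12\iint W(x-y)\,d\mu(x)\,d\mu(y)$;
- (b) $\mathcal H(\mu)=\frac12\mathcal F(\mu)+\frac12\int\big(U'(\rho_0)+V+W*\rho_0\big)\,d\mu$;
- (c) $\mathcal G(\mu)=0$ if $\mu=\rho_1$ and $+\infty$ otherwise, where $\rho_1\in\mathcal P_{ac}(\Omega)\cap C^1(\overline\Omega)$.

Either $U\equiv0$, or $U\in C([0,\infty))\cap C^1((0,\infty))$ is convex and superlinear with $U(0)=0$. In the second case, $\int U(\mu)=+\infty$ if $\mu$ has no density. The potentials $V$ and $W$ are continuous.

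In (a) and (b), the discrete energy $\mathcal E^h$ is obtained by replacing $\rho_0$ with $\hat\rho_0$, and $V(x)$, $W(x-y)$ with grid functions $V^h(x)$, $W^h(x,y)$ that converge to them uniformly. In (c), the condition $\mu=\rho_1$ is replaced with $\|\mu-\hat\rho_1\|_{L^2(\Omega)}\le\delta_5$.

**(H3)** The linear operators $\operatorname{div}^h$ and $\nabla^h$ on grid functions satisfy
$$
\int_\Omega f\operatorname{div}^h w=\int_{\partial\Omega}f\,w\cdot\nu^h-\int_\Omega\nabla^hf\cdot w. \tag{4}
$$
Moreover, $\nabla^h1=0$, $\nabla^h\hat\varphi\to\nabla\varphi$ uniformly for $\varphi\in C^\infty(\overline\Omega)$, and
$$
\|\operatorname{div}^h\hat w-\nabla\cdot w\|_\infty\le C\|w\|_{C^2}\,\Delta x\qquad\text{for }w\in C^2(\overline\Omega;\mathbb R^d).
$$

**(H4)** The tolerances $\delta_i\ge0$ tend to zero. In case (c), also $(\Delta x+\Delta t)/\delta_5\to0$.

**(H5)** $\rho_0\in C^1(\overline\Omega)$.

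**(H6)** Problem 1 has a regular minimizer.

**Remark 1** (relation to the original hypotheses). These are the hypotheses of [4], where $\operatorname{div}^h$ and $\nabla^h$ are written $D_x^h$ and $D_x^{-h}$. We have kept only the part of (H3) that is needed, and we allow unequal cells. For example, (H3) holds for equally spaced nodes that include the boundary, with half cells and one-sided differences at the boundary and centered differences inside. The tolerances $\delta_1,\dots,\delta_4$ may vanish, and no relation between $\Delta x$ and $\Delta t$ is assumed.

**Remark 2** (structure of the energy). In cases (a) and (b),
$$
\mathcal E^h(\mu)=c\int_\Omega U(\mu)+\mathcal R^h(\mu),\qquad \mathcal E(\mu)=c\int_\Omega U(\mu)+\mathcal R(\mu),
$$
where $c\in\{1,\frac12\}$ and $\mathcal R^h$ is the sum of a linear and a quadratic form. Since (H6) gives $\min\rho_0>0$, the kernels of $\mathcal R^h$ converge uniformly to those of $\mathcal R$, which are continuous. Hence
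$$
0\le\mu^h\overset{*}{\rightharpoonup}\mu\quad\Longrightarrow\quad\mathcal R^h(\mu^h)\to\mathcal R(\mu). \tag{5}
$$
Because $U$ is bounded below, $\mathcal E^h\ge-C$ on nonnegative densities of mass at most $2$. This bound is trivial in case (c).

### 3.2 Existence of minimizers

We first sum the constraint in time.

**Lemma 1** (summed continuity equation). *Assume (H1)–(H6), and let $u^h$ satisfy (2). For all $\varphi\in C^\infty(\overline\Omega)$ and $n\le N$,*
$$
\Big|\int_\Omega\hat\varphi\,\big(\rho^h(t_n)-\hat\rho_0\big)-\Delta t\sum_{k<n}\int_\Omega\nabla^h\hat\varphi\cdot m_\theta^h(t_k)\Big|\le C\|\varphi\|_\infty(\delta_1+\delta_2+\delta_4). \tag{6}
$$
*Consequently $\int_\Omega\rho^h(t)\to1$, uniformly in $t$ and $u^h$, and*
$$
\Delta t\sum_{k\le N}\|m^h(t_k)\|_{L^1(\Omega)}^2\le2\mathcal A^h(u^h)\le2\mathcal J^h(u^h)+C. \tag{7}
$$

*Proof.* By the definition of $r_k$ and (4), the expression inside the absolute value equals
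$$
\int_\Omega\hat\varphi\,\big(\rho^h(0)-\hat\rho_0\big)+\Delta t\sum_{k<n}\Big(\int_\Omega\hat\varphi\,r_k-\int_{\partial\Omega}\hat\varphi\,m^h_\theta(t_k)\cdot\nu^h\Big),
$$
so (2) gives (6). The choice $\varphi=1$ gives the convergence of the mass. If the action is finite, Cauchy–Schwarz gives $\|m^h(t_k)\|_{L^1}^2\le\int\rho^h(t_k)\int\Phi(u^h(t_k))$. Since the mass is at most $2$ and $\mathcal E^h\ge-C$, this yields (7). ∎

**Proposition 1** (a competitor in $\mathcal C^h$). *Assume (H1)–(H6), and let $\bar u$ be regular. There are $\tilde u^h\in\mathcal C^h$ such that $\tilde u^h\to\bar u$ uniformly and $\mathcal J^h(\tilde u^h)\to\mathcal J(\bar u)$. Moreover, Problem $1^h$ has a minimizer for small $h$.*

*Proof.* Let $L_h$ be the coordinatewise increasing affine map that takes the smallest box containing the nodes onto $\overline\Omega$. Define
$$
\tilde m^h(t_k)=\bar m(L_hx_j,t_k)\ \text{ on }Q_j,\qquad
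\tilde\rho^h(t_n)=\hat\rho_0-\Delta t\sum_{k<n}\operatorname{div}^h\tilde m^h_\theta(t_k).
$$
If $Q_j$ touches a face of $\Omega$, then $L_hx_j$ lies on that face, where the normal component of $\bar m$ vanishes. Thus $\tilde m^h\cdot\nu^h=0$, and (2) holds with zero tolerances. By (6) with $\varphi=1$, so does (3).

Extend $\bar m$ beyond $\overline\Omega$ with the same regularity. Then $\tilde m^h(t_k)$ is the sample of $\bar m(L_h\,\cdot\,,t_k)$. This field is bounded in $C^2$, and $L_h=\mathrm{id}+O(\Delta x)$ in $C^1(\overline\Omega)$. By (H3), uniformly on $\Omega$ and for $t\in[t_k,t_{k+1}]$,
$$
\operatorname{div}^h\tilde m_\theta^h(t_k)=\nabla\cdot\bar m(t)+O(\Delta x+\Delta t)=-\partial_t\bar\rho(t)+O(\Delta x+\Delta t).
$$
Summing over $k$ gives $\|\tilde u^h-\bar u\|_\infty=O(\Delta x+\Delta t)$.

Since $\min\bar\rho>0$, the actions converge. The energies converge by (5) and the continuity of $U$ in cases (a) and (b), and by (H4) in case (c). Finally, the sublevel sets of $\mathcal J^h$ in $\mathcal C^h$ are closed subsets of a finite dimensional space, and they are bounded by Lemma 1. Hence a minimizer exists. ∎

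**Remark 3** (the boundary condition). In [4, Proposition 3], the normal component of the sampled momentum is reset to zero in the boundary cells. A change of size $\Delta x$ in one layer of cells can alter the discrete divergence by an amount of order one. Composing with $L_h$ avoids this difficulty.

### 3.3 Convergence of minimizers

**Theorem 1** (convergence of minimizers). *Assume (H1)–(H6), and let $u^h=(\rho^h,m^h)$ be minimizers of Problem $1^h$, with $h\to0$. Along a subsequence,*
$$
\rho^h\overset{*}{\rightharpoonup}\rho,\qquad m^h\overset{*}{\rightharpoonup}m,\qquad \rho^h(t)\overset{*}{\rightharpoonup}\rho(t)\ \text{ for every }t\in[0,1],
$$
*where $u=(\rho,m)\in\overline{\mathcal C}$ and $\mathcal J(u)=\min_{\overline{\mathcal C}}\mathcal J=\mathcal J_*=\lim\mathcal J^h(u^h)$. The limit belongs to $\mathcal C$, and so minimizes Problem 1, with one proviso: if $U\equiv0$ in case (a) or (b), the final measure $\rho(1)$ may fail to have a density.*

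The proviso is also needed in [4, Theorem 3], whose proof produces a curve of probability measures. Appendix A shows that the statement is false without it.

*Proof.* Proposition 1, applied to the minimizer in (H6), gives
$$
\limsup_{h\to0}\mathcal J^h(u^h)\le\mathcal J_*. \tag{8}
$$
All terms in (7) are therefore bounded. Pass to a subsequence along which $m^h\overset{*}{\rightharpoonup}m$ and the numbers $\mathcal A^h(u^h)$ converge to some $A$.

*Step 1: the densities converge.* Fix $\varphi\in C^\infty(\overline\Omega)$ and set $g^h(t)=\int_\Omega\nabla^h\hat\varphi\cdot m^h(t)$. By (7),
$$
\|g^h\|_{L^2(0,1)}\le C,\qquad \max_t|g^h(t)|\le C/\sqrt{\Delta t}.
$$
For $\zeta\in C([0,1])$, (H3) gives $\int_0^1\zeta g^h\to\int\zeta\,\nabla\varphi\cdot dm$. Hence $g^h$ converges weakly in $L^2(0,1)$ to a function $g$, and $g\,dt$ is the time marginal of $\nabla\varphi\cdot m$.

Given $t$, let $t_n$ be the last level not exceeding it. The momentum term in (6) equals
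$$
\int_0^{t_n}g^h+\theta\,\Delta t\,\big(g^h(t_n)-g^h(0)\big)=\int_0^tg^h+O(\sqrt{\Delta t}).
$$
The densities $\rho^h(t)$ are nonnegative with mass tending to $1$, and $\hat\varphi\to\varphi$ uniformly. Thus (6) gives
$$
\lim_{h\to0}\int_\Omega\varphi\,\rho^h(t)=\int_\Omega\varphi\rho_0+\int_0^tg. \tag{9}
$$
Since smooth functions are dense in $C(\overline\Omega)$, $\rho^h(t)$ converges weak-* to some $\rho(t)\in\mathcal P(\overline\Omega)$. By (9), this curve is weak-* continuous and satisfies (1). Dominated convergence in $t$ gives $\rho^h\overset{*}{\rightharpoonup}\rho$ on $\overline\Omega\times[0,1]$.

*Step 2: the cost does not increase.* For every continuous vector field $b$ on $\overline\Omega\times[0,1]$, Cauchy–Schwarz gives
$$
\Big(\int b\cdot dm\Big)^2=\lim_{h\to0}\Big(\iint b\cdot m^h\Big)^2\le\lim_{h\to0}\mathcal A^h(u^h)\iint|b|^2\rho^h=A\int|b|^2\,d\rho .
$$
By the Riesz representation theorem in $L^2(\rho;\mathbb R^d)$, we have $m=v\rho$ with $\int|v|^2d\rho\le A$. So $u\in\overline{\mathcal C}$ and $\mathcal A(u)\le A$.

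We claim that $\mathcal E(\rho(1))\le\liminf\mathcal E^h(\rho^h(1))$. In case (c), a finite lower limit forces $\rho(1)=\rho_1$, because $\delta_5\to0$. In cases (a) and (b), by (5) it suffices to consider $\int U$ with $U$ superlinear. Its sublevel sets are convex, closed in $L^1$ by Fatou's lemma, and uniformly integrable. By the Dunford–Pettis theorem they are weakly compact in $L^1$, hence weak-* closed as sets of measures. This proves the claim, and therefore
$$
\mathcal J(u)\le\liminf_{h\to0}\mathcal J^h(u^h). \tag{10}
$$

*Step 3: the limit is a minimizer.* Let $G(\mu)=d^2_{\mathcal W}(\rho_0,\mu)+2\tau\mathcal E(\mu)$. If $\mu$ has a density, the geodesic in (OT) lies in $\mathcal C$, so $G(\mu)\ge\mathcal J_*$. For any other $\mu$ we have $G(\mu)=+\infty$, except when $U\equiv0$ in (a) or (b). In that case $G$ is weak-* continuous and $\mathcal P_{ac}(\Omega)$ is dense. Thus $G\ge\mathcal J_*$ on $\mathcal P(\overline\Omega)$ in all cases, and (OT) gives $\mathcal J\ge\mathcal J_*$ on $\overline{\mathcal C}$. With (8) and (10),
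$$
\mathcal J_*\le G(\rho(1))\le\mathcal J(u)\le\liminf\mathcal J^h(u^h)\le\limsup\mathcal J^h(u^h)\le\mathcal J_* .
$$
Equality holds throughout. By (OT), $\rho$ is the geodesic from $\rho_0$ to $\rho(1)$, and $\rho(t)$ has a density for $t<1$. Outside the exceptional case, so does $\rho(1)$, since its energy is finite. ∎

## Appendix A. The final measure can be singular

Take $\Omega=(-1,1)$, $\rho_0=\frac12$, $\tau=\frac12$, and the energy (a) with $U\equiv0$, $V(x)=-x^2$, and $W(x)=2|x|$. Every $\mu\in\mathcal P(\overline\Omega)$ has the form $T_\#\rho_0$ with $T$ nondecreasing, and this map is optimal. Since $\int\operatorname{sgn}(x-y)\,\rho_0(y)\,dy=x$,
$$
\iint|T(x)-T(y)|\,\rho_0(x)\rho_0(y)\,dx\,dy=2\int xT(x)\,\rho_0(x)\,dx.
$$
It follows that
$$
G(\mu)=\int\big((T-x)^2-T^2+2xT\big)\rho_0=\tfrac13\qquad\text{for every }\mu .
$$
So every geodesic from $\rho_0$ has minimal cost, and the constant curve verifies (H6). The maps $T_n(x)=x/n+(1-1/n)x^{2n+1}$ are smooth increasing diffeomorphisms of $[-1,1]$. Their geodesics are therefore regular minimizers, and the second moments of their final densities tend to zero.

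Fix any discretization satisfying the hypotheses. Put $q(x)=x^2$ and $M^h(u^h)=\int\hat q\,\rho^h(1)$. Proposition 1, Theorem 1, and a diagonal argument in $n$ give $\tilde u^h\in\mathcal C^h$ with
$$
M^h(\tilde u^h)\to0,\qquad\gamma_h:=\mathcal J^h(\tilde u^h)-\min_{\mathcal C^h}\mathcal J^h\to0 .
$$
Now replace $V^h$ with $V^h+\varepsilon_h\hat q$, where $\varepsilon_h=\sqrt{\gamma_h}+h$. The hypotheses still hold, and the new cost is $\mathcal J^h+\varepsilon_hM^h$. Comparing any of its minimizers $u^h$ with $\tilde u^h$ gives
$$
M^h(u^h)\le M^h(\tilde u^h)+\gamma_h/\varepsilon_h\to0 .
$$
Every limit curve therefore ends at the Dirac mass at the origin.

## Appendix B. Weakening the smoothness hypothesis

The next result combines two standard devices: mollification with a dilation, as in [9, Proposition 2.2], and mixing with a strictly feasible point. We mollify the difference of two admissible pairs, so the prescribed endpoints need no correction.

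**Proposition 2** (one regular pair suffices). *Theorem 1 remains true if (H6) is replaced by the existence of a regular pair $\bar u$, which need not be a minimizer.*

*Proof.* Lemma 1 and Proposition 1 use (H6) only through $\min\rho_0>0$, and the proof of Theorem 1 otherwise uses it only for (8). By Proposition 1, it suffices to show that, for each $u\in\mathcal C$ of finite cost, the infimum of $\mathcal J$ over regular pairs is at most $\mathcal J(u)$.

Extend $u$ by $(\rho_0,0)$ for $t<0$, by $(\rho(1),0)$ for $t>1$, and by zero for $x\notin\Omega$. Extend $\bar u$ in the same way. By (1), both are divergence free on $\mathbb R^{d+1}$. Let $z_0$ be the center of $\Omega\times(0,1)$ and $\eta_\varepsilon$ a mollifier of radius $\varepsilon^2$. For fixed $\lambda\in(0,1)$, set
$$
S_\varepsilon u(z)=(\eta_\varepsilon*u)\big(z+\varepsilon(z-z_0)\big),\qquad u_\varepsilon=\bar u+\lambda S_\varepsilon(u-\bar u).
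$$
For small $\varepsilon$, the fields $S_\varepsilon u$ and $S_\varepsilon\bar u$ are smooth and divergence free, and they vanish for $x\notin\Omega$. They agree at $t=0$ and, in case (c), at $t=1$. Hence $u_\varepsilon$ satisfies (1), is as smooth as $\bar u$, and ends at $\rho_1$ in case (c).

Next, write
$$
u_\varepsilon=\lambda S_\varepsilon u+(1-\lambda)w_\varepsilon,\qquad w_\varepsilon=\bar u+\tfrac{\lambda}{1-\lambda}(\bar u-S_\varepsilon\bar u).
$$
Uniform continuity gives $S_\varepsilon\bar\rho\le\bar\rho+o(1)$ uniformly on $\overline\Omega\times[0,1]$. For small $\varepsilon$, the density of $w_\varepsilon$ is thus at least $\frac12\min\bar\rho$, and $u_\varepsilon$ is regular.

Let $\mathcal K(u)=\int_0^1\int_\Omega\Phi(u)+2\tau c\int_\Omega U(\rho(1))$, omitting the second term in case (c). Since $U(0)=0$, Jensen's inequality bounds the two terms of $\mathcal K(S_\varepsilon u)$ by those of $\mathcal K(u)$, multiplied by $(1+\varepsilon)^{-d-1}$ and $(1+\varepsilon)^{-d}$ respectively. Dominated convergence gives $\mathcal K(w_\varepsilon)\to\mathcal K(\bar u)$. By convexity,
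$$
\limsup_{\varepsilon\to0}\mathcal K(u_\varepsilon)\le\lambda\mathcal K(u)+(1-\lambda)\mathcal K(\bar u).
$$
The final density of $u_\varepsilon$ converges weak-* to $\lambda\rho(1)+(1-\lambda)\bar\rho(1)$, and the remaining term $\mathcal R$ in cases (a) and (b) is weak-* continuous. Letting $\lambda\to1$ completes the proof. ∎

In cases (a) and (b) one may take $\bar u=(\rho_0,0)$. For these energies, the conclusion of Theorem 1 therefore holds for every strictly positive $\rho_0\in C^1(\overline\Omega)$, with no assumption on the minimizers.
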